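# Randomized response attains the optimal trade-off in the data classification problem with private characteristics

Claude

*Autonomous unpublished manuscript*

## Abstract

An interviewer who knows the distribution of a population wants to learn whether a respondent is fit for some purpose, while learning little about certain private characteristics. Pantoja, Rodríguez, Rubio and Segura modelled such interviews as decision trees and proved that designing them is NP-complete. These trees can also be useless on instances solved perfectly by a trusted party, who sees every characteristic and announces only a verdict.

We show that both obstacles can be removed by letting the respondent draw each question secretly from a deck of cards, as in classical randomized response. Each card asks about a single characteristic. If some characteristic has no frequent value, then these interviews match the trusted party up to a small tolerance, whatever the population and the fitness rule. How rare the values must be depends only on the tolerance and on the number ℓ of private characteristics. For fixed ℓ, the interview is computed in polynomial time.

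For unrestricted populations, we prove that cards combining ⌊log₂(2ℓ+2)⌋ characteristics are necessary and sufficient. For one private characteristic, we also identify the fitness rules for which single-characteristic cards always suffice. They include all weighted-score rules.

## 1 Introduction

A selection process may avoid every explicit question about religion or nationality and still reveal them, because the permitted answers are correlated with the forbidden ones. Pantoja, Rodríguez, Rubio and Segura [1] turned this concern into a design problem. Given the statistics of a population, they seek an interactive interview that brings the probability that the respondent is fit close to 0 or 1, while the probability of each private characteristic stays in a prescribed interval. They proved that the problem is NP-complete and proposed greedy and genetic heuristics.

Two questions remain. How good a compromise between accuracy and privacy can questioning reach, and can it be found efficiently? The natural benchmark is a *trusted party* who reads the whole record of the respondent and publishes whatever it chooses. No interview can do better, and decision trees can do far worse.

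We close this gap with a device that [1] discusses but sets aside as a tool for population surveys. In *randomized response* [2, 3], the respondent secretly draws a card, answers its question truthfully, and returns the card. The interviewer hears only Yes or No. We let the composition of the deck depend on the previous answers.

Each answer still depends on a single characteristic, and the respondent remembers nothing between draws. It is therefore not evident that such an interview can evaluate a complicated function of many characteristics without exposing them. We show that it can. It suffices that one characteristic, such as a date of birth or a salary, is spread over many values. That characteristic may be arbitrarily correlated with the others, and the number of values needed does not grow with the size of the table.

Our contributions are:

1. a polynomial-time construction of interviews with single-characteristic cards that match the trusted party under this hypothesis (Theorem 1 and Corollary 1);
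2. the exact number of characteristics per card needed without the hypothesis (Theorem 2);
3. a characterization of the fitness rules that need neither the hypothesis nor compound cards, for one private characteristic (Theorem 3);
4. an exact solution, with the least possible number of characteristics per question, when the subject of each question is public (Theorem 4).

These results enlarge the class of interviews, so they do not contradict the hardness result of [1]. The first three allow a tolerance, and none imposes a prescribed question limit.

Section 2 defines the model, Section 3 states the results, Section 4 describes the main algorithm, and Section 5 concludes. The proofs are in Appendix A, which a reader interested only in the method may skip.

### 1.1 Related work

We are not aware of an earlier result showing that single-characteristic questions can match a trusted party. The closest works fall into four groups.

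**Optimal private disclosure.** The best signal under a constraint on inference has been studied in information theory [4, 5] and economics [6]. There the signal may be any random function of the data. The linear program in Section 3.1 is a standard instance of this approach. Our concern is to realize its solution when the interviewer never sees the data.

**Interactive disclosure.** If it is public whose information each message depends on, interaction has well-known limitations [7, 8]. In particular, conversations can be strictly weaker than mediators [9]. Sequential release against an inferring adversary is studied in [10]. In our model, the characteristic behind each answer is hidden.

**Randomized response and anonymity.** Secret cards are due to Warner [2], and decks mixing different subjects to Greenberg et al. [3]. Their purpose was to estimate population frequencies. Ishai et al. [11] obtain secure computation from anonymous channels, among parties who generate and remember secrets. Our respondent does neither.

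**Localization and rounding.** Our first phase concentrates a distribution while preserving some integrals, an idea from localization [12, 13] and discrepancy theory [14]. The second combines the familiar masking of a small number by a large one with the vertex-counting argument of [15]. Lemma 4 is a form of partial identification [16], and Theorem 4 uses Carathéodory recombination as in [17].

## 2 Definition of the problem

### 2.1 Informal example of an instance of the problem

A post requires experience of two countries. Let $x_1$ indicate foreign nationality, which is private, and let $x_2$ indicate a foreign degree. A candidate is fit when $x_1\ne x_2$. The four combinations are equally frequent. The day of birth $J\in\{0,\dots,364\}$ is uniform and independent of them.

A trusted party can announce the fitness without revealing anything about nationality. An ordinary interview cannot. Its answers leave $x_1$ and $x_2$ independent, so the ratio of fit candidates is never farther from $1/2$ than the ratio of foreigners. Adding noise to the answers does not change this.

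Now take a deck of 366 cards. One asks about nationality, one asks about the degree, and the others ask "Is $J\ge t$?" for $t=1,\dots,364$. The probability of Yes is $W/366$, where
$$W=x_1+x_2+J.$$
Repeated draws reveal $W$ and nothing else. The interviewer then asks "Is $J=W-1$?", which reveals the fitness. Whenever $2\le W\le364$, the ratio of foreigners is still exactly $1/2$. The other values of $W$ have total probability $2/365$.

For an arbitrary fitness rule on $n$ bits, this trick would need about $2^n$ values of $J$ or more. The main task is to remove the dependence on $n$.

### 2.2 Formal definition of the problem

A population is an explicit table $X$ of *candidate types* with rational probabilities $\mu(x)>0$. A type is a tuple of values of characteristics. We write it with $n$ bits $x_1,\dots,x_n$, each depending on one characteristic.

The table gives the ratio $f(x)$ of fit candidates in each type. It also gives the ratios $h_1(x),\dots,h_\ell(x)$ of candidates with each private characteristic. Thus a private characteristic may be left out of the tuple if it must not appear on any card. Each $h_j$ has an interval $[a_j,b_j]$, which we assume contains $\mathbb E h_j$.

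**Definition 1 (interview).** A *card of width $w$* is a Yes/No function of at most $w$ characteristics, possibly constant. A *deck* is a probability distribution on cards. An *interview of width $w$* is a finite binary tree with a deck of such cards at each internal node and a label $\hat V\in\{0,1\}$ at each leaf.

The respondent has type $x\sim\mu$ and draws independently at each node. The *transcript* $\pi$ is the sequence of answers. The interview is *mild* if, in every deck, every type answers Yes with probability in $[1/4,3/4]$. It is *open* if the cards of each deck all concern the same $w$ characteristics.

The ratios at a node are the conditional expectations of $f$ and $h_j$ given the answers so far. To *compute* an interview means to output its next deck, or its label, from the instance and the previous answers.

Let $h:X\to[0,1]^c$ list the $c\ge1$ ratios that we wish to control. These are the $\ell$ private ratios, possibly together with $f$. Throughout, $\|\cdot\|$ is the maximum norm.

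**Definition 2 (verdict and imitation).** A *verdict* is a rational function $v:X\to[0,1]$. It defines a random bit $V$ with $\Pr(V=1\mid x)=v(x)$. Put $m_s=\mathbb E[h\mid V=s]$, with $m_s=\mathbb Eh$ if $V=s$ is impossible. An interview *$\varepsilon$-imitates* $v$ if
$$\mathbb E\,\big|\Pr(\hat V=1\mid x)-v(x)\big|\le\varepsilon
\qquad\text{and}\qquad
\mathbb E\,\big\|\mathbb E[h\mid\pi]-m_{\hat V}\big\|\le\varepsilon .$$

So the label behaves like the verdict, and the whole transcript says about $h$ only what the verdict says.

## 3 Complexity analysis

### 3.1 Transformation to a linear program

The decision problem of [1] requires all private ratios to stay in their intervals, and the final fitness ratio to be at most $\theta_0$ or at least $\theta_1$. Suppose a trusted party achieves this with some random message. Merge the messages with low fitness ratio, and merge the remaining ones. The requirements survive averaging, so a verdict also achieves them.

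With $v_1=v$ and $v_0=1-v$, the requirements are linear in $v$:
$$a_j\,\mathbb E v_s\le\mathbb E[v_sh_j]\le b_j\,\mathbb E v_s\qquad(s=0,1;\ j\le\ell),\tag{1}$$
$$\mathbb E[v_0f]\le\theta_0\,\mathbb Ev_0,\qquad \mathbb E[v_1f]\ge\theta_1\,\mathbb Ev_1.\tag{2}$$

Likewise, the best probability OPT with which a trusted party can predict fitness while respecting privacy is the maximum of $\mathbb E[v_1f+v_0(1-f)]$ subject to (1). A trusted party can simulate any interview, so these linear programs bound all interviews. It remains to imitate their solutions.

### 3.2 Results of the analysis

All tolerances below are rational numbers in $(0,1)$.

**Theorem 1 (main theorem).** *Suppose that some characteristic $J$ satisfies*
$$\max_j\Pr(J=j)\le\frac{\varepsilon^2}{1600\,c\,16^c}.$$
*Then every verdict is $\varepsilon$-imitated by a mild interview of width 1. The interview asks*
$$O\big(\varepsilon^{-2}(c^2n^2+16^c\log(2/\varepsilon))\big)$$
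*questions and is computable in time polynomial in the input size, $1/\varepsilon$ and $2^c$.*

Adding an independent characteristic to an instance does not help an ordinary decision tree, since one may fix its answer throughout the tree. Hence the problem of [1] remains NP-hard under this hypothesis. The gain comes from the secret draw.

Some hypothesis on the population is necessary, and we can say exactly what its absence costs.

**Theorem 2.** *Let $w=\lfloor\log_2(2c+2)\rfloor$.*

*(a) In every population, every verdict is $\varepsilon$-imitated by a mild interview of width $w$. Its length and computation time are polynomial in the input size, $1/\varepsilon$ and $(2c)^{w}$.*

*(b) For every $c$ there are a population and a verdict that no interview of width $w-1$, of any length, $\varepsilon$-imitates with $\varepsilon<4^{-w}/96$.*

Imitation is an average guarantee, but it yields privacy on every path.

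**Corollary 1.** *Fix $\ell$, and let $\varepsilon=\gamma^2/5$. Under the hypothesis of Theorem 1 with width 1, or in any population with the width of Theorem 2, the following can be done in time polynomial in the input size and $1/\gamma$.*

*(a) With $c=\ell+1$: either certify that no trusted party meets the requirements, or compute an interview with two properties. At every node, each private ratio lies in $[a_j-\gamma,b_j+\gamma]$. With probability at least $1-\gamma$, the final fitness ratio is at most $\theta_0+\gamma$ or at least $\theta_1-\gamma$.*

*(b) With $c=\ell$: compute an interview with the same privacy guarantee and accuracy at least $\mathrm{OPT}-\gamma$. If each $\mathbb Eh_j$ is at distance at least $\sigma\ge\gamma$ from both ends of its interval, the original intervals can be kept at every node, with accuracy at least $\mathrm{OPT}-\gamma-\gamma/\sigma$.*

A Boolean function $F$ is *2-asummable* [18] if there are no points with $x+x'=y+y'$ as integer vectors, $F(x)=F(x')=1$ and $F(y)=F(y')=0$. Every rule that compares a weighted score with a threshold has this property.

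**Theorem 3.** *Let all characteristics be binary, let $c=1$, and let $h$ take values in $\{0,1\}$. Let $v$ be the restriction of a Boolean function $F$, and suppose $m_0,m_1\in[\sigma,1-\sigma]$ with $\sigma>0$.*

*If $F$ is 2-asummable, then $v$ is $\varepsilon$-imitated by a mild interview of width 1. Its length and computation time are polynomial in the input size, $1/\varepsilon$ and $1/\sigma$. If $F$ is not 2-asummable, there is such a population in which width 1 fails for all $\varepsilon<1/1536$.*

Finally, wider questions remove the tolerance altogether.

**Theorem 4.** *In every population, every verdict is $0$-imitated by an open interview of width $2c+1$. It asks $O(n\log(c+1))$ questions and is computable in polynomial time, even if $c$ is part of the input. For every $c$, open interviews of width $2c$ do not always suffice.*

In particular, with open questions of width $2\ell+3$, the decision problem of [1] is equivalent to (1)–(2) and belongs to P.

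## 4 Algorithmic resolution

### 4.1 Balanced questions

Put $d=2c$ and
$$G=(G_0,G_1):X\to[-1,1]^d,\qquad G_s=v_s\cdot(h-m_s).$$
Initially $\mathbb EG=0$. As long as the posterior distribution $\nu$ satisfies $\mathbb E_\nu G=0$, announcing the verdict would still produce the ratios $m_0$ or $m_1$.

Say that $q$ has *weight* at most $B$ if $q=\sum_kq_k$, where each $q_k$ depends on at most $w$ characteristics and $\sum_k\max|q_k|\le B$. To *ask* a function $q$ of weight at most 2 is to use a deck whose probability of Yes is $1/2+q/8$.

Such a deck exists and is mild. Choose the function $1/2+q_k/(4\max|q_k|)$ with probability $\max|q_k|/2$, and the constant $1/2$ with the remaining probability. Each of these functions is a mixture of the indicators of its superlevel sets, which are cards.

Call $q$ *balanced* if it has weight at most 1 and
$$\mathbb E_\nu q=0,\qquad \mathbb E_\nu[qG]=0.$$
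Asking it produces one of the posteriors $\nu\cdot(1\pm q/4)$, so $\mathbb E_\nu G$ is unchanged.

### 4.2 The algorithm for single-characteristic cards

Given any $d+1$ bits, consider the following sum over them:
$$q=\sum_i\alpha_i\big(x_i-\mathbb E_\nu[x_i\mid J]\big),\qquad\sum_i|\alpha_i|=\tfrac12.\tag{3}$$
The condition $\mathbb E_\nu[qG]=0$ consists of $d$ homogeneous equations in $d+1$ unknowns. Hence we can choose $\alpha$ so that $q$ is balanced. Moreover $\mathbb E_\nu[q\mid J]=0$, so asking $q$ leaves the distribution of $J$ unchanged.

Either $q$ is informative, or it nearly vanishes. In the second case one of its bits can be predicted from $J$ and the others. The algorithm makes progress in both cases.

```
Interview(population, v, J)
   I = all n bits
   WHILE |I| > d                                    (Phase 1)
      take d+1 bits of I and compute a balanced q of the form (3)
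      IF the posterior mean of q^2 is at least tau
         ask q and update the posterior
      ELSE
         remove from I the bit with the largest |alpha_i|
         record the rule that predicts this bit
   let Y be the (unknown) number whose digits are the bits in I
   let D(J,Y) be the type predicted by the recorded rules

   choose an offset o(j) for each value j of J      (Phase 2)
   learn W = Y + o(J) by repeating one question

   disclose the verdict of D(J, W - o(J))           (Phase 3)
      by questions about J alone
```

After Phase 1, the type is essentially a function of $J$ and only $d$ further bits, while $J$ is as uncertain as it was initially. Phase 2 spends some of that uncertainty to make the type a function of $J$ alone. The verdict is then a question about one characteristic.

## 5 Conclusions and future work

Hiding which question is answered removes both the intractability of the problem of [1] and its gap to a trusted party, up to a tolerance. One sufficiently diverse characteristic is enough for this. Without it, the required card width is logarithmic in the number of private characteristics.

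The constants in Theorem 1 are large, and we have made no experiments. The guarantees assume a known population and honest draws. We do not know the best dependence on $\varepsilon$, or whether the exponential dependence on $c$ is necessary. It would also be useful to know when many binary characteristics can jointly replace $J$.

## Appendix A. Proofs of the results

We first prove three lemmas shared by the constructions. We then treat the results in the order in which they were stated.

### A.1 Auxiliary lemmas

**Lemma 1 (comparison with an ideal interview).** *Suppose that the probability space of an interview also carries:*

- *a bit $V$ with $\Pr(V=1\mid x)=v(x)$;*
- *a discrete variable $U$, independent of $V$ given $x$;*
- *a string $\pi^*$, generated from $(U,V)$ using noise independent of $(x,U,V)$.*

*If*
$$\Pr\big((\pi,\hat V)\ne(\pi^*,V)\big)\le e_1,\qquad \sum_u\big\|\mathbb E[G\,1_{U=u}]\big\|\le e_2,$$
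*then the interview $(2e_1+2e_2)$-imitates $v$.*

*Proof.* The first quantity in Definition 2 is at most $\Pr(\hat V\ne V)\le e_1$.

For the second, choose at each leaf a signed coordinate vector $\zeta(\pi)$ attaining the norm, and set $\zeta=0$ on other strings. The quantity equals
$$\mathbb E\langle\zeta(\pi),h-m_{\hat V}\rangle\le2e_1+\mathbb E\langle\zeta(\pi^*),h-m_V\rangle .$$
Given $(U,V)$, the string $\pi^*$ is independent of $x$. So the last expectation is at most
$$\sum_{u,s}\big\|\mathbb E[(h-m_s)1_{U=u,V=s}]\big\|=\sum_{u,s}\big\|\mathbb E[G_s1_{U=u}]\big\|\le2e_2.\qquad\square$$

**Lemma 2 (balanced phases).** *Let $\tau,\eta\in(0,1/2]$. Consider a procedure that asks only balanced functions with $\mathbb E_\nu q^2\ge\tau$. Abort it if it reaches $T=\lceil64n/(\tau\eta)\rceil$ questions. Before each question, round the summands of $q$ to a common dyadic grid, fine enough that the probability of Yes changes by at most $\rho=\eta\tau/(32T)$ and the weight stays at most 2. Then:*

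*(a) the procedure is aborted with probability at most $\eta$;*

*(b) $\|\mathbb E_\nu G\|\le\eta$ at every node;*

*(c) if $\mathbb E_\nu[q\mid J]=0$ before each rounding, no value of $J$ ever exceeds twice its initial probability;*

*(d) the posteriors have bit size polynomial in the input size and $T$.*

*Proof.* After rounding, the probability of Yes has standard deviation at least $\sqrt\tau/8-\rho\ge3\sqrt\tau/32$ under $\nu$. By Pinsker's inequality, the answer carries at least $2(3/32)^2\tau\ge\tau/64$ nats of information about $x$. The entropy of $x$ is at most $n$, so the expected number of questions is at most $64n/\tau$. Markov's inequality gives (a).

Before rounding, each answer has likelihood at least $3/8$ for every type. Rounding changes this likelihood by a factor within $1\pm3\rho$, and the next posterior by a factor within $1\pm7\rho$. The unrounded update preserves $\mathbb E_\nu G$, and in case (c) it preserves the law of $J$. Thus (b) and (c) follow from $7\rho T\le\eta$ and $(1+7\rho)^T\le2$.

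Finally, a posterior is proportional to $\mu$ times at most $T$ rounded likelihoods, which gives (d). $\square$

**Lemma 3 (disclosure without memory).** *Draw a bit $A$ with $\Pr(A=1\mid x)=u(x)$. Produce $k$ copies of it, each independently correct with probability $1/2+\delta$, where $0<\delta\le1/4$. Given $x$ and the earlier copies, the next copy equals 1 with probability*
$$\tfrac12+\delta\,\varphi(u(x)),$$
*where $\varphi:[0,1]\to[-1,1]$ depends only on $\delta$ and the earlier copies. The majority differs from $A$ with probability at most $e^{-2\delta^2k}$.*

*Proof.* Let $p_s$ be the likelihood of the earlier copies when $A=s$. Bayes' rule gives
$$\varphi(u)=\frac{up_1-(1-u)p_0}{up_1+(1-u)p_0}.$$
The error bound is Hoeffding's inequality. $\square$

Questions with these probabilities therefore reproduce the joint law of $x$ and the copies, although the respondent never draws or stores $A$.

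### A.2 Proof of Theorem 1

Set
$$\eta=\frac\varepsilon{14},\qquad\tau=\frac{\eta}{16n(d+1)^2},\qquad M=2^d,\qquad R=\lceil M/\eta\rceil .$$

**Phase 1.** Run the loop of Section 4.2 as prescribed in Lemma 2, and let $H$ be its transcript. If it is aborted, end the interview with any label.

When bit $i$ is removed, predict it from $J$ and the other bits in (3) by choosing the value that minimizes $|q|$. The two possible values of $q$ differ by $|\alpha_i|\ge1/(2(d+1))$. A wrong prediction therefore implies $|q|\ge1/(4(d+1))$. Given the history at that moment, this has probability at most $16(d+1)^2\tau=\eta/n$.

There are at most $n$ removals, so the probability of any wrong prediction is at most $\eta$. Let $Y\in\{0,\dots,M-1\}$ encode the surviving bits. Applying the rules in reverse order defines $D(J,Y)$, which equals $x$ when all predictions are right.

**Phase 2.** Fix a history $H$ that was not aborted, with posterior $\nu$. Consider variables $z_{jr}\ge0$, where $j$ is a value of $J$ and $0\le r<R$, subject to
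$$\sum_rz_{jr}=1\quad\text{for all }j,$$
$$\sum_jz_{jr}\,\mathbb E_\nu[G\,1_{J=j,Y=y}]=\frac1R\,\mathbb E_\nu[G\,1_{Y=y}]\quad\text{for all }r,y.\tag{4}$$
The choice $z_{jr}=1/R$ is feasible. Compute a vertex of this polytope.

Its number of positive entries is at most the number of values of $J$ plus $dMR$. Hence at most $dMR$ values $j$ have more than one positive entry. Call these values *split*. By Lemma 2(c), their total probability under $\nu$ is at most
$$dMR\cdot\frac{2\varepsilon^2}{1600\,c\,16^c}\le\frac{\varepsilon^2}{200\,\eta}\le\eta .$$

For every $j$, choose $o(j)$ with $z_{j,o(j)}>0$, and put $W=Y+o(J)$. The function $W/(2R)$ has weight at most 1 with width 1. Asking it gives Yes with probability $1/2+W/(16R)$. Repeat it $\lceil512R^2\ln(2/\eta)\rceil$ times and round the empirical estimate to an integer $\hat W$. By Hoeffding's inequality, $\Pr(\hat W\ne W)\le\eta$.

**Phase 3.** Put $u(j)=v(D(j,\hat W-o(j)))$, with value 0 where this is undefined. Apply Lemma 3 to $u(J)$, with $\delta=1/8$ and $k=\lceil32\ln(1/\eta)\rceil$. The functions asked depend only on $J$ and have weight at most 1. Label the leaf with the majority answer.

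**The ideal interview.** Given $x$ and $H$, draw an offset $O$ equal to $r$ with probability $z_{Jr}$, and put $W^*=Y+O$. On aborted histories put $W^*=0$. Draw $V$ from $v(x)$ independently, and let $U=(H,W^*)$.

Let $\pi^*$ consist of $H$, the answers of Phase 2 generated from $W^*$, and noisy copies of $V$. Couple this with the real interview by using the same uniform random numbers for corresponding draws. In particular, $A=V$ whenever $u(J)=v(x)$.

Then $(\pi,\hat V)=(\pi^*,V)$ unless one of five events occurs: Phase 1 is aborted, a prediction is wrong, $J$ is split, $\hat W\ne W$, or the majority is wrong. So we may take $e_1=5\eta$.

For a history that was not aborted, (4) gives
$$\mathbb E_\nu[G\,1_{W^*=t}]=\frac1R\,\mathbb E_\nu[G\,1_{0\le t-Y<R}].$$
For $M-1\le t\le R-1$, the right side is $\mathbb E_\nu G/R$. For each value of $Y$, exactly $M-1$ other values of $t$ satisfy $0\le t-Y<R$. Therefore
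$$\sum_t\big\|\mathbb E_\nu[G\,1_{W^*=t}]\big\|\le\|\mathbb E_\nu G\|+\frac MR\le2\eta .$$
On aborted histories the same bound follows from Lemma 2(b). Averaging over $H$ gives $e_2=2\eta$. By Lemma 1, the interview $14\eta$-imitates $v$, and $14\eta=\varepsilon$.

The length is $T+O(R^2\log(1/\eta))$, as claimed. The computation consists of posterior updates, linear systems and one linear program. By Lemma 2(d), all have size polynomial in the input size, $1/\varepsilon$ and $2^c$. $\square$

### A.3 Proof of Corollary 1

Solve the relevant program of Section 3.1. If it is infeasible, no trusted party succeeds. Otherwise, take a mild interview that $\varepsilon$-imitates its solution.

At each node, let $\Delta$ be the maximum-norm distance from the vector of private ratios to $\prod_j[a_j,b_j]$. The ratios form a martingale and this distance is convex. Hence $\Delta$ is a nonnegative submartingale. It starts at 0 and has final expectation at most $\varepsilon$. By Doob's inequality, it ever exceeds $\gamma$ with probability at most $\varepsilon/\gamma$.

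End the interview at the first node having a child with $\Delta>\gamma$. Every remaining node satisfies the privacy guarantee. Each child has conditional probability at least $1/4$, so this early ending has probability at most $4\varepsilon/\gamma$.

For (a), Markov's inequality shows that the original leaf has ratios farther than $\gamma$ from $m_{\hat V}$ with probability at most $\varepsilon/\gamma$. The total failure probability is at most $5\varepsilon/\gamma=\gamma$. For (b), the loss of accuracy is at most $\varepsilon+4\varepsilon/\gamma\le\gamma$.

For the last assertion, first replace $v$ by $(1-\lambda)v+\lambda\,\mathbb Ev$, where $\lambda=\gamma/\sigma$. This costs at most $\lambda$ in accuracy and replaces $m_s$ by $(1-\lambda)m_s+\lambda\,\mathbb Eh$. Now apply the argument to the intervals $[a_j+\gamma,b_j-\gamma]$. $\square$

### A.4 Proof of Theorem 2

Put $L=d+2$ and $\Lambda=(2L)^{w+1}$, so that $w=\lfloor\log_2L\rfloor$.

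**Lemma 4.** *On any set of at most $L$ points of a Boolean cube, every function with values in $[-1,1]$ is a linear combination of conjunctions of at most $w$ literals, with total absolute coefficient at most $\Lambda$.*

*Proof.* By the separation theorem, it suffices to show that each signed measure $\omega$ on the set has such a conjunction $C$ with $|\omega(C)|\ge\|\omega\|_1/\Lambda$.

Start with the empty conjunction. Among the points satisfying the current conjunction, let $z$ maximize $|\omega|$. Call one of these points *heavy* if its absolute weight is at least $|\omega(z)|/(2L)$. Call a literal *small* if at most half of these points satisfy it.

If a heavy point satisfies a small literal, add that literal to the conjunction and repeat. This happens at most $w$ times. Each time, the maximum absolute weight decreases by a factor of at most $2L$.

When the process stops, $z$ satisfies no small literal. Every other remaining point differs from $z$ in some bit, so it satisfies a small literal and is not heavy. Hence
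$$|\omega(C)|\ge\tfrac12|\omega(z)|\ge\frac{\|\omega\|_1}{2L(2L)^w}.\qquad\square$$

Any $L$ distinct strings are distinguished by at most $L-1$ positions: add positions one at a time, each refining the current partition. So the combination can be found by a linear program with $L^{O(w)}$ variables.

**Proof of (a).** Put $\eta=\varepsilon/8$, $p=\eta/(n(d+1))$ and $\tau=p/(L\Lambda)^2$. Maintain a list of at most $d+1$ prefixes of equal length, starting with the empty prefix. In each of $n$ stages, replace every prefix by its two extensions. While the list has more than $d+1$ members, do the following.

- If some listed prefix has posterior probability below $p$, discard it.
- Otherwise, select $L$ listed prefixes. Lemma 4 gives functions $g_1,\dots,g_L$ of weight at most $\Lambda$, each equal to 1 on its own prefix and 0 on the other selected ones. The $d+1$ balance equations have a solution $q=\sum_k\alpha_kg_k$ with $\sum_k|\alpha_k|=1/\Lambda$. On some selected prefix $|q|\ge1/(L\Lambda)$, so $\mathbb E_\nu q^2\ge\tau$. Ask $q$.

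Run this as prescribed in Lemma 2, with transcript $H$. There are at most $n(d+1)$ discards. Hence the respondent's prefix is discarded with probability at most $\eta$.

At the end, at most $d+1$ types are listed. Disclose $v$ by Lemma 3, with $\delta=1/(8\Lambda)$ and $k=\lceil32\Lambda^2\ln(1/\eta)\rceil$. At each step, ask $1/\Lambda$ times the interpolant of $\varphi\circ v$ on the listed types.

For a listed respondent, the answers have exactly the law of noisy copies of $V$. Lemma 1 applies with $U=H$, $e_1=3\eta$ and $e_2=\eta$, giving $8\eta=\varepsilon$. The bounds on length and time follow from Lemma 2. $\square$

**Proof of (b).** Take the uniform population on $\{-1,1\}^w$, and write $\chi_A=\prod_{i\in A}x_i$. Let $v=(1+\chi_{[w]})/2$. The private characteristics are $(1+\chi_A)/2$ for the nonempty sets $A\subseteq[w-1]$. There are $2^{w-1}-1\le c$ of them, and we repeat some if needed. All coordinates of $m_0$ and $m_1$ are $1/2$.

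Suppose that an interview $\varepsilon$-imitates $v$, with $\varepsilon\le1/8$, and that all its probabilities of Yes are polynomials of degree less than $w$. This includes every interview of width $w-1$. Consider the martingales
$$\Phi=(\mathbb E_\nu\chi_A)_{\emptyset\ne A\subsetneq[w]},\qquad\Psi=\mathbb E_\nu\chi_{[w]},$$
and let $|\cdot|$ denote the Euclidean norm.

At the leaves, $\mathbb E|\Phi_A|\le2\varepsilon$ if $w\notin A$. If $w\in A$, then $\chi_A=\chi_{[w]}\chi_{[w]\setminus A}$. The label gives $\chi_{[w]}$ except with probability $\varepsilon$, so $\mathbb E|\Phi_A|\le4\varepsilon$. Thus $\mathbb E|\Phi|^2\le4\varepsilon\,2^w$ at the leaves.

Stop at the first node where some type has posterior probability below $2^{-w-1}$, or at the leaf if there is none. In the second case, the label is wrong with conditional probability at least $1/4$. So the first case has probability at least $1-4\varepsilon\ge1/2$. In that case, Parseval's identity gives
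$$|\Phi|^2+\Psi^2=\mathbb E_\mu(2^w\nu-1)^2\ge2^{-w-2}.$$

Before stopping, an answer replaces $\nu$ by $\nu\cdot(1+r)$, where $r$ has degree less than $w$ and $\mathbb E_\nu r=0$. Let $\Delta\Phi$ and $\Delta\Psi$ be the resulting increments. Expanding one factor $r$ in characters and using $\mu\le2\nu$, we obtain
$$\mathbb E_\nu r^2=\sum_{\emptyset\ne A\subsetneq[w]}\hat r(A)\,\Delta\Phi_A\le(2\,\mathbb E_\nu r^2)^{1/2}\,|\Delta\Phi| .$$
Hence $(\Delta\Psi)^2\le\mathbb E_\nu r^2\le2|\Delta\Phi|^2$. Martingale increments are orthogonal, so
$$2^{-w-3}\le\mathbb E\big[|\Phi|^2+\Psi^2\big]_{\rm stop}\le3\,\mathbb E\big[|\Phi|^2\big]_{\rm leaf}\le12\,\varepsilon\,2^w .$$
Therefore $\varepsilon\ge4^{-w}/96$. $\square$

### A.5 Proof of Theorem 3

**The positive case.** Here $d=2$. Put $\eta=\sigma\varepsilon/12$ and $\tau=\eta/(72^2n)$. Run Phase 1 with a constant $J$ and the following removal rule.

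Suppose $\mathbb E_\nu q^2<\tau$. The points of $\{0,1\}^3$ where $|q|<1/72$ lie in a plane. Indeed, four affinely independent such points would give an invertible $3\times3$ matrix of differences with entries in $\{0,\pm1\}$. The entries of its inverse have absolute value at most 2. This would imply $|\alpha_i|<3\cdot2\cdot2/72=1/6$ for every $i$, contradicting (3).

Remove a bit with nonzero coefficient in the equation of this plane, and predict it by solving that equation. The prediction is wrong with probability at most $72^2\tau=\eta/n$.

The decoder $D$ is now an affine function of at most two surviving bits. Let $X'$ be the set of types that it produces. If $|X'|\le3$, then $v$ is affine in those bits on $X'$. If $|X'|=4$, the types form a parallelogram, and 2-asummability excludes a split into its two diagonals. So $v$ is again affine on $X'$, unless it separates one type $z$ from the other three.

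In that case let $s=v(z)$. Within $X'$, the function $G_s$ is nonzero only at $z$, and $|G_s(z)|\ge\sigma$. Lemma 2(b) gives
$$\sigma\,\nu(z)\le\eta+\nu(X\setminus X').$$
Delete $z$ from $X'$. Averaged over histories, this deletes the respondent's type with probability at most $2\eta/\sigma$.

On the remaining set, $v$ agrees with an affine function $g$ with slopes in $\{0,\pm1\}$ and constant term of absolute value at most 2. Ask $g/4$ repeatedly. For a respondent in $X'$, the probability of Yes is $1/2+V/32$. So $O(\log(1/\eta))$ answers determine $V$ except with probability $\eta$. Lemma 1 applies with $U=H$, $e_1=3\eta+2\eta/\sigma$ and $e_2=\eta$, and $2e_1+2e_2\le\varepsilon$.

**The negative case.** Take the uniform population on four points violating 2-asummability. They form a parallelogram, which we parametrize affinely by $(s_1,s_2)\in\{-1,1\}^2$ so that $v=(1+s_1s_2)/2$. Let $h=(1+s_1)/2$. Every deck of width 1 has a probability of Yes that is affine in $(s_1,s_2)$. The proof of Theorem 2(b), with $w=2$, gives $\varepsilon\ge1/1536$. $\square$

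### A.6 Proof of Theorem 4

**The construction.** For a prefix $u$ of positive probability, put
$$g(u)=\sum_{x\text{ extends }u}\mu(x)\,(1,G(x))\in\mathbb Q^{d+1}.$$
We maintain the following invariant. After stage $i$, the posterior is $\mu(x)\lambda(x_1,\dots,x_i)$, where $\lambda\ge0$ is supported on at most $d+1$ prefixes and
$$\sum_u\lambda(u)g(u)=(1,0).\tag{5}$$
It holds initially, with $\lambda=1$ on the empty prefix.

In the next stage, regard $\lambda$ as a function on the at most $2d+2$ extensions of these prefixes that have positive probability. The nonnegative solutions of (5) on these extensions form a polytope whose vertices have at most $d+1$ nonzero entries. By Carathéodory's theorem, $\lambda=\sum_kt_k\lambda^k$ is a convex combination of at most $2d+2$ vertices.

Let a respondent with prefix $u$ report $k$ with probability $t_k\lambda^k(u)/\lambda(u)$. By (5), this report has probability $t_k$ and leads to the posterior $\mu\lambda^k$. The invariant is restored.

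The old prefixes are distinguished by at most $d$ bits, so the report depends on at most $d+1$ bits. Its binary digits can be requested one at a time, using their conditional probabilities. This takes $\lceil\log_2(2d+2)\rceil$ open questions of width $d+1$.

After stage $n$, at most $d+1$ types remain, and $v$ itself can be asked with width $d$. The answer is the label. Since $\mathbb E_\nu G=0$, the leaf with label $s$ has ratios exactly $m_s$.

Each $\lambda^k$ is a basic solution of (5), whose coefficients are computed directly from the input. Hence bit sizes do not accumulate between stages, and the computation takes polynomial time.

**The lower bound.** Take the uniform population on
$$z_t=1^t0^{2c+1-t},\qquad0\le t\le2c+1.$$
Let $v(z_t)=t\bmod2$, and let $h_j$ be the indicator of $\{z_{2j},z_{2j+1}\}$ for $1\le j\le c$. All coordinates of $m_0$ and $m_1$ equal $1/(c+1)$.

In a $0$-imitation, every leaf posterior is supported on one verdict class. The $c$ ratios force it to be uniform on that class. By averaging, the posterior at every node is constant on each class.

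On some path, consider the first question that changes the posterior. Its probability of Yes takes one value for even $t$ and a different value for odd $t$. Since $z_{t-1}$ and $z_t$ differ only in bit $t$, this question depends on all $2c+1$ characteristics. $\square$
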